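\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tendsd}{\xrightarrow{\ d\ }}
\newcommand{\tendsp}{\xrightarrow{\ P\ }}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{On the selection bias needed for asymptotic normality of linear rank statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among randomization rules that split $n$ patients into two equal arms, the truncated binomial design has the least selection bias. We determine how much must be added to this minimum for a linear rank statistic to be asymptotically normal, under some deterministic norming, for every ordering of the responses. For scores satisfying Noether's condition and integers $\ell_n\ge1$, an excess of $\e^{-\ell_n}$ is enough if and only if the $\ell_n$ largest absolute standardized scores have sum tending to zero. In particular, any positive constant excess is enough for all such scores at once, and no vanishing excess is. We also show that the least accidental bias compatible with a fixed positive excess is $(1/8+o(1))\ln^2n$. Finally, if the classical norming is kept, then for median, Wilcoxon, van der Waerden or Savage scores the selection bias must be asymptotically at least $\pi/2$ times the minimum, so that the random allocation rule is asymptotically optimal.
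\end{abstract}

\noindent\textbf{AMS subject classification:} 62G10; 62G20; 62K05; 62P10

\section{Introduction}

Suppose that an even number $n$ of patients enter a clinical trial one by one. Put $T_{n,j}=1$ if the $j$-th of them is randomized to treatment and $T_{n,j}=-1$ otherwise. A randomization rule is a distribution of $(T_{n,1},\dots,T_{n,n})$. We call it \emph{balanced} if $\sum_jT_{n,j}=0$ almost surely. There are two classical balanced rules. The \emph{random allocation rule} makes all balanced sequences equally likely. The \emph{truncated binomial design} tosses a fair coin until one arm is full and sends the remaining patients to the other arm.

In a randomization test the responses are held fixed. The response of rank $i$ receives a score $a_{n,i}$; see table \ref{tbl:scores} for common choices. If the $j$-th patient has rank $\sigma(j)$, the standardized linear rank statistic is
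\begin{equation*}
L_n^{\sigma}=\sum_{j=1}^n s_{n,\sigma(j)}T_{n,j},\qquad
s_{n,i}=\frac{a_{n,i}-\bar a_n}{\sqrt{\sum_{k=1}^n(a_{n,k}-\bar a_n)^2}},
\end{equation*}
where $\bar a_n$ is the mean score. Responses may drift in time, so the permutation $\sigma$, which we call the \emph{ordering}, can be arbitrary. The basic restriction on the scores is Noether's condition
\begin{equation}\label{e:noether}
\max_{1\le i\le n}\abs{s_{n,i}}\to0.
\end{equation}

Our starting point is the paper of Skorniakov \cite{Sk17}, which treats both classical rules and displays a marked difference between them. Under random allocation, \eqref{e:noether} alone gives $L_n^{\sigma_n}\tendsd N(0;1)$. For the truncated binomial design, the limit theorem of \cite{Sk17} requires further conditions and leaves the forced assignments out of the statistic. The earlier theorems of \cite{RR03,ZR05} keep these assignments but restrict the scores of the last patients.

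The reason for using the truncated binomial design is its low predictability. Blackwell and Hodges \cite{BH57} measure selection bias by the success of an investigator who guesses each assignment from the preceding ones. Under the best strategy, the expected number of correct guesses minus that of incorrect ones is
\begin{equation*}
B_n=\Mean\sum_{j=1}^n\abs{\Mean(T_{n,j}\mid T_{n,1},\dots,T_{n,j-1})}.
\end{equation*}
They proved that the minimum of $B_n$ over balanced rules is attained by the truncated binomial design and equals
\begin{equation*}
\beta_n=\frac{n}{2^n}\binom{n}{n/2}\sim\sqrt{2n/\pi}.
\end{equation*}
We call $\Delta_n=B_n-\beta_n$ the \emph{excess} of a balanced rule. It corresponds to $\Delta_n/2$ additional correct guesses, on average, in the whole trial.

In the present paper we ask how far the limit theorem for random allocation can be extended towards rules of zero excess. There are three answers. Each consists of a lower bound valid for all balanced rules and a matching example.
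\begin{itemize}
\item Allow any deterministic norming, assume \eqref{e:noether}, and let $\ell_n\ge1$ be integers. Normality for every ordering can be achieved with $\Delta_n\le\e^{-\ell_n}$ exactly when the sum of the $\ell_n$ largest $\abs{s_{n,i}}$ tends to zero (theorem \ref{t:main}).
\item A small excess inflates the statistic for some scores. Under the constraint $\Delta_n\le\delta_n$, the least possible worst-case value of $\Mean(L_n^\sigma)^2$ is found up to a factor $1+o(1)$ whenever $\e^{-o(\sqrt n)}\le\delta_n\le o(\sqrt n)$ (theorem \ref{t:accidental}).
\item Require $L_n^\sigma$ itself to tend to $N(0;1)$ for every ordering, for any one of the scores in table \ref{tbl:scores}. Then $\liminf B_n/\beta_n\ge\pi/2$, which is the value for random allocation (theorem \ref{t:classical}).
\end{itemize}
Section \ref{s:aux} collects the tools, among them a stability version of the Blackwell--Hodges theorem, and defines the rules used as examples. Section \ref{s:main} states the results and compares them with earlier work. All proofs are in section \ref{s:proofs}.

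\begin{table}[t]
\centering
\caption{Common scores. Here $\Lambda_n(k)$ is the sum of the $k$ largest $\abs{s_{n,i}}$, and $\Phi$ is the standard normal c.d.f. The last column is established in corollary \ref{c:scores}.}
\label{tbl:scores}
\medskip
\begin{tabular}{lccc}\hline
Scores & $a_{n,i}$ & Order of $\Lambda_n(k)$, $k\le\sqrt n$ & Admissible $\ell_n$\\ \hline
Median & $\mathbf 1\{i>n/2\}$ & $k/\sqrt n$ & $o(\sqrt n)$\\
Wilcoxon & $i$ & $k/\sqrt n$ & $o(\sqrt n)$\\
van der Waerden & $\Phi^{-1}(i/(n+1))$ & $k\sqrt{(\ln n)/n}$ & $o(\sqrt{n/\ln n})$\\
Savage & $\sum_{u=n-i+1}^n1/u$ & $k(\ln n)/\sqrt n$ & $o(\sqrt n/\ln n)$\\ \hline
\end{tabular}
\end{table}

\section{Auxiliary results}\label{s:aux}

We use the following special cases of two classical limit theorems.

\begin{theorem}[\cite{McL74}]\label{t:McLeish}
Let $\{X_{n,j}\}$ be a martingale difference array such that $\max_j\abs{X_{n,j}}$ is bounded by constants tending to zero and $\sum_jX_{n,j}^2\tendsp1$. Then $\sum_jX_{n,j}\tendsd N(0;1)$.
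\end{theorem}

\begin{theorem}[\cite{Ho51,Ha61}]\label{t:perm}
Let $x,y\in\mathbb R^N$ depend on $N\to\infty$. Assume that $\sum_jx_j=0$, $\max_j\abs{x_j}\to0$ and $\sum_jx_j^2\to\nu^2<\infty$. Assume also that $\max_j\abs{y_j}\le2$ and $N^{-1}\sum_j(y_j-\bar y)^2\to\tau^2>0$. If $\Pi$ is a uniform random permutation, then $\sum_jx_{\Pi(j)}y_j\tendsd N(0;\nu^2\tau^2)$.
\end{theorem}

\noindent When $\nu=0$ the limit is degenerate, since the variance tends to zero. If $y$ is random, independent of $\Pi$, and its empirical variance tends to $\tau^2$ in probability, then the conditional characteristic functions given $y$ converge in probability, by the usual subsequence argument.

We also need Hardy's inequality \cite[theorem 326]{HLP52} and its adjoint: for real $z_1,\dots,z_n$,
\begin{equation}\label{e:hardy}
\sum_{r=1}^n\Bigl(\frac1r\sum_{i\le r}z_i\Bigr)^2\le4\sum_{r=1}^nz_r^2,\qquad
\sum_{r=1}^n\Bigl(\sum_{i\ge r}\frac{z_i}{i}\Bigr)^2\le4\sum_{r=1}^nz_r^2.
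\end{equation}
Let $S_r$ be a simple symmetric random walk started at $0$, so that $\beta_n=\Mean\abs{S_n}$. Recall that $\Prob(S_r\ge x)\le\e^{-x^2/(2r)}$ for $x\ge0$, and that \cite[theorem 3.7.1]{DZ98}
\begin{equation}\label{e:moderate}
\ln\Prob(S_r>x)\sim-\frac{x^2}{2r}\quad\text{if }\frac{x}{\sqrt r}\to\infty\text{ and }\frac xr\to0.
\end{equation}

\subsection{Rules with small excess}

It is convenient to count the patients from the end. For a balanced rule, suppressing $n$, put
\begin{equation*}
t_r=T_{n,n+1-r},\qquad D_r=\sum_{i>r}t_i,\qquad \mu_r=\Mean(t_r\mid\calG_r),\qquad \xi_r=t_r-\mu_r,
\end{equation*}
where $\calG_r$ is generated by $\{t_i\mid i>r\}$. Thus $D_r$ is the imbalance when $r$ patients remain, and
\begin{equation*}
D_n=D_0=0,\qquad D_{r-1}=D_r+t_r,\qquad D_r=-\sum_{i\le r}t_i,\qquad B_n=\Mean\sum_r\abs{\mu_r}.
\end{equation*}
The variables $\xi_n,\xi_{n-1},\dots,\xi_1$ are martingale differences with conditional variances at most $1$. For $f:\mathbb Z\to\mathbb R$ define the commuting operators
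\begin{equation*}
Qf(d)=\frac{f(d+1)+f(d-1)}2,\qquad\nabla f(d)=\frac{f(d+1)-f(d-1)}2.
\end{equation*}
Finally, let $c_r(d)=\Prob(S_r\ge\abs d)+\Prob(S_r>\abs d)$.

\begin{proposition}\label{p:stability}
Every balanced rule has the following properties.
\begin{itemize}
\item[(i)] $\Delta_n\ge\Mean\sum_{r=1}^n\abs{\mu_r}c_{r-1}(D_r)$, with equality if $\mu_rD_r\le0$ for all $r$.
\item[(ii)] If $0\le r\le q\le n$ and $\abs{\nabla f}\le Mc_r$ on $\mathbb Z$, then $\abs{\nabla Q^{q-r}f}\le Mc_q$ and
\begin{equation*}
\Mean\bigl|\Mean(f(D_r)\mid\calG_q)-Q^{q-r}f(D_q)\bigr|\le M\Delta_n.
\end{equation*}
In particular, $\abs{\Mean f(D_r)-\Mean f(S_{n-r})}\le M\Delta_n$.
\end{itemize}
\end{proposition}

\noindent Part (i) contains the Blackwell--Hodges bound $\Delta_n\ge0$. It also shows that biasing the coin towards balance adds little to the excess when $\abs{D_r}$ is much larger than $\sqrt r$. This suggests the next construction.

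\subsection{A family of rules}

Let $\theta\in(1/2;1)$, $m\in\{0,\dots,n\}$ and $\delta>0$. For a constant $A\ge4/(2\theta-1)$ put
\begin{equation*}
g(r)=\sqrt{r\bigl(A+2\theta\ln^+(r/\delta^2)\bigr)},
\end{equation*}
where $\ln^+=\max(\ln,0)$. The rule $\calR(\theta,m,\delta)$ is defined by
\begin{equation}\label{e:rule}
\Prob(t_r=1\mid\calG_r)=\frac12-w_r\frac{D_r}{2r},\qquad
w_r=\begin{cases}
1,&\text{if }\abs{D_r}=r\text{ or }r\le\delta^2/36;\\
\theta,&\text{if }g(r)\le\abs{D_r}<r\text{ and }\delta^2/36<r\le m;\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Since $D_r$ and $r$ have the same parity, $\abs{D_r}\le r$ at every stage, so the rule is balanced. It treats the two arms symmetrically, and $\mu_r=-w_rD_r/r$. For comparison, random allocation has $w_r\equiv1$, and the truncated binomial design has $w_r=\mathbf 1\{\abs{D_r}=r\}$. Tossing a fair coin inside a band is an idea familiar from the big stick design \cite{SW83}.

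\begin{proposition}\label{p:family}
One can choose $A$, depending only on $\theta$, so that for all $n,m,\delta$ the rule $\calR(\theta,m,\delta)$ satisfies
\begin{itemize}
\item[(i)] $\Delta_n\le\delta$;
\item[(ii)] $\Mean(\abs{D_r}-g(r))_+^2\le Ar$ for $r=1,\dots,n$, provided $m=n$.
\end{itemize}
\end{proposition}

\noindent From now on $A$ is chosen in this way. All limits are taken as $n\to\infty$ through the even integers or any infinite subset of them.

\section{Main results}\label{s:main}

\subsection{Arbitrary norming}

We say that a sequence of rules \emph{normalizes} an array of scores if for every sequence of orderings $(\sigma_n)$ there are constants $u_n\in\mathbb R$ and $v_n>0$ such that
\begin{equation*}
(L_n^{\sigma_n}-u_n)/v_n\tendsd N(0;1).
\end{equation*}
Let $\Lambda_n(k)$ denote the sum of the $\min(k,n)$ largest among $\abs{s_{n,1}},\dots,\abs{s_{n,n}}$.

\begin{theorem}\label{t:main}
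Assume \eqref{e:noether} and let $\ell_n$ be positive integers. The following are equivalent:
\begin{itemize}
\item[(a)] some sequence of balanced rules with $\Delta_n\le\e^{-\ell_n}$ normalizes the scores;
\item[(b)] $\Lambda_n(\ell_n)\to0$.
\end{itemize}
Under (b) one can take the rules $\calR(2/3,m_n,\e^{-\ell_n})$ with $m_n=\lfloor n^{3/4}\ell_n^{-1/2}\rfloor$, together with $u_n=0$ and $v_n$ given by \eqref{e:norming} below.
\end{theorem}

The rules in the theorem do not depend on the scores, and the norming is computed in one pass through the data. Let $x_r=s_{n,\sigma_n(n+1-r)}$. Let $\kappa_r=2/(3r)$ for $\ell_n<r\le m_n$ and $\kappa_r=0$ otherwise. Starting from $e_0=0$, put
\begin{equation}\label{e:norming}
b_r=x_r-e_{r-1},\qquad e_r=e_{r-1}+\kappa_rb_r\quad(r=1,\dots,n),\qquad v_n^2=\sum_{r=1}^nb_r^2.
\end{equation}

\begin{corollary}\label{c:universal}
For each $\delta>0$ there is a sequence of balanced rules with $\Delta_n\le\delta$ that normalizes every array satisfying \eqref{e:noether}. Conversely, any sequence of balanced rules that normalizes all such arrays has $\liminf\Delta_n>0$.
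\end{corollary}

\begin{corollary}\label{c:scores}
For each array in table \ref{tbl:scores}, statement (a) holds if and only if $\ell_n$ is as in the last column.
\end{corollary}

The results of \cite{RR03,ZR05} and \cite[subsection 3.3]{Sk17} are sufficient conditions for a single rule of zero excess. Theorem \ref{t:main} with $\ell_n=n$ shows that such a rule normalizes no array satisfying \eqref{e:noether}. Hence it is unavoidable to restrict the ordering, as in \cite{RR03,ZR05}, or to alter the statistic, as in \cite{Sk17}. By corollary \ref{c:universal}, neither is needed once we allow an arbitrarily small fixed fraction of one extra correct guess, to be set against $\beta_n\asymp\sqrt n$. The modified scores $b_r$ adapt the martingale device that Smythe and Wei \cite{SmW83} used for the urn design.

\subsection{Accidental bias}

The norming \eqref{e:norming} need not be close to $1$. To measure how much inflation is inevitable, let $\lambda_n$ be the largest eigenvalue of the matrix $(\Mean T_{n,i}T_{n,j})_{i,j}$. When $\Mean T_{n,j}\equiv0$, this is Efron's \cite{Ef71} measure of accidental bias. For a balanced rule the constant vectors lie in the kernel of the matrix, so $\lambda_n$ is also the maximum of $\Mean(L_n^\sigma)^2$ over all scores and orderings. Denote by $\lambda_n^*(\delta)$ the infimum of $\lambda_n$ over balanced rules with $\Delta_n\le\delta$.

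\begin{theorem}\label{t:accidental}
Let $\delta_n>0$ and $\ell_n=\max(1,\ln(1/\delta_n))$. If $\delta_n=o(\sqrt n)$ and $\ell_n=o(\sqrt n)$, then $\lambda_n^*(\delta_n)\sim J_n$, where
\begin{equation*}
J_n=\begin{cases}
\frac18\ln^2(n/\delta_n^2),&\delta_n\ge1;\\[2pt]
\frac18\ln(n/\ell_n^2)\ln(n/\delta_n^4),&\delta_n<1.
\end{cases}
\end{equation*}
In particular, $\lambda_n^*(\delta)\sim\frac18\ln^2n$ for each fixed $\delta>0$.
\end{theorem}

The two ends of this trade-off are known. Random allocation has the least accidental bias among balanced rules, namely $n/(n-1)$ \cite{SW85}, while that of the truncated binomial design is of order $\sqrt n$ \cite{RR03}. Theorem \ref{t:accidental} shows that a constant excess reduces $\sqrt n$ to $\frac18\ln^2n$, and that $B_n/\beta_n\to1$ forces $\lambda_n\to\infty$. Recently Tomo and Tamano \cite{TT26} obtained lower bounds on accidental bias under a different constraint, namely on the interim imbalance. Kuznetsova \cite{Ku19} minimized selection bias when the imbalance is confined between prescribed boundaries. We know of no earlier determination of $\lambda_n^*$ between the two ends.

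\subsection{Classical norming}

\begin{theorem}\label{t:classical}
Let an array of scores satisfy \eqref{e:noether} and
\begin{equation}\label{e:spread}
\liminf_{n\to\infty}\frac1{\sqrt n}\sum_{i=1}^n\abs{s_{n,i}}>0.
\end{equation}
If a sequence of balanced rules gives $L_n^{\sigma_n}\tendsd N(0;1)$ for every sequence of orderings, then
\begin{equation*}
\liminf_{n\to\infty}\frac{B_n}{\beta_n}\ge\frac\pi2.
\end{equation*}
The random allocation rule satisfies the hypothesis and has $B_n/\beta_n\to\pi/2$.
\end{theorem}

All four arrays in table \ref{tbl:scores} satisfy \eqref{e:noether} and \eqref{e:spread}. Thus the conclusion of \cite[proposition 3.1]{Sk17} does not extend to any balanced rule whose selection bias is smaller than that of random allocation by a constant factor, even if only the Wilcoxon statistic is of interest. Stigler \cite{St69} and Wei \cite{We78} found random allocation preferable to the truncated binomial design under other criteria of selection bias. Here the criterion of \cite{BH57} is unchanged, and the preference comes from the normal approximation.

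\begin{remark}
The examples for theorems \ref{t:main} and \ref{t:accidental} use different parameters in \eqref{e:rule}, and we do not claim that one rule achieves both conclusions. Nor do we claim that $v_n^2$ in \eqref{e:norming} is asymptotic to the exact variance. The results are asymptotic, and we have not optimized $A$ for finite samples.
\end{remark}

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of proposition \ref{p:stability}]
For every $f$,
\begin{equation}\label{e:step}
\Mean(f(D_{i-1})\mid\calG_i)=Qf(D_i)+\mu_i\nabla f(D_i).
\end{equation}
Apply this to $Q^{i-1-r}f$ and telescope over $i=r+1,\dots,q$:
\begin{equation}\label{e:telescope}
\Mean(f(D_r)\mid\calG_q)=Q^{q-r}f(D_q)+\Mean\Bigl(\sum_{i=r+1}^q\mu_i\,Q^{i-1-r}\nabla f(D_i)\Bigm|\calG_q\Bigr).
\end{equation}

\emph{Proof of (i).} Put $\psi_r(d)=\Mean\sgn(d+S_r)$, with $\sgn0=0$. By symmetry of $S_r$, we have $\psi_r(0)=0$, $d\psi_r(d)\ge0$ and $1-\abs{\psi_r}=c_r$. Take $f(d)=\abs d$, $r=0$ and $q=n$ in \eqref{e:telescope}. Since $\nabla f=\sgn$, this gives $0=\beta_n+\Mean\sum_i\mu_i\psi_{i-1}(D_i)$. Therefore
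\begin{equation*}
\Delta_n=\Mean\sum_{i=1}^n\bigl(\abs{\mu_i}+\mu_i\psi_{i-1}(D_i)\bigr).
\end{equation*}
The $i$-th summand is at least $\abs{\mu_i}c_{i-1}(D_i)$, with equality if $\mu_iD_i\le0$.

\emph{Proof of (ii).} From $\abs{\psi_{r+1}}=\abs{Q\psi_r}\le Q\abs{\psi_r}$ we get $Qc_r\le c_{r+1}$. Hence $\abs{Q^k\nabla f}\le MQ^kc_r\le Mc_{r+k}$ for all $k\ge0$. This is the first claim. It also bounds the absolute value of the sum in \eqref{e:telescope} by $M\sum_i\abs{\mu_i}c_{i-1}(D_i)$, so the second claim follows from (i). The last claim is the case $q=n$.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:family}]
\emph{Proof of (i).} Since $\mu_rD_r\le0$, equality holds in proposition \ref{p:stability}(i). Steps with $\abs{D_r}=r$ contribute nothing, because $c_{r-1}(\pm r)=0$. For any other step, with $x=\abs{D_r}/\sqrt r$,
\begin{equation*}
\abs{\mu_r}c_{r-1}(D_r)\le2r^{-1/2}x\e^{-x^2/2}.
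\end{equation*}
As $x\e^{-x^2/2}\le3/4$, the steps $r\le\delta^2/36$ contribute at most $3\sqrt{\delta^2/36}=\delta/2$.

At all remaining steps with $\mu_r\ne0$ we have $x^2\ge A+2\theta\ln^+(r/\delta^2)$. Fix $\gamma\in(1/(2\theta);1)$ and $C$ such that $x\e^{-x^2/2}\le C\e^{-\gamma x^2/2}$ for $x\ge0$. These steps contribute at most
\begin{equation*}
2C\e^{-\gamma A/2}\sum_{r\ge1}r^{-1/2}\min\bigl(1,(\delta^2/r)^{\gamma\theta}\bigr)
\le2C\e^{-\gamma A/2}\,\delta\int_0^\infty z^{-1/2}\min(1,z^{-\gamma\theta})\,dz.
\end{equation*}
The integral is finite because $\gamma\theta>1/2$. So the bound is at most $\delta/2$ when $A$ is large in terms of $\theta$.

\emph{Proof of (ii).} Put $U_r=(\abs{D_r}-g(r))_+$. For $r\le A$ we have $g(r)\ge r$ and $U_r=0$. Let $r>A$ and $\theta'=1/2+\theta/A$. The function $g(z)z^{-\theta'}$ is non-increasing, and $\theta'\le\theta(1-1/A)$ because $A\ge4/(2\theta-1)$. Hence
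\begin{equation}\label{e:gslow}
\frac{g(r-1)}{g(r)}\ge\Bigl(1+\frac1{r-1}\Bigr)^{-\theta'}\ge1-\frac{\theta'}{r-1}\ge1-\frac\theta r.
\end{equation}
If $\abs{D_r}\ge g(r)$, then $w_r\ge\theta$, and \eqref{e:gslow} gives $\abs{D_r+\mu_r}-g(r-1)\le(1-\theta/r)U_r$. Otherwise it gives $\abs{D_r+\mu_r}-g(r-1)\le\theta\abs{D_r}/r\le1$. The function $z\mapsto(\abs z-g(r-1))_+^2$ has a $2$-Lipschitz derivative, and $D_{r-1}=D_r+\mu_r+\xi_r$. By Taylor's formula,
\begin{equation*}
\Mean U_{r-1}^2\le(1-\theta/r)^2\Mean U_r^2+2.
\end{equation*}
Since $U_n=0$ and $(1-\theta/r)^2Ar+2\le Ar-2\theta A+3\le A(r-1)$, the claim follows by downward induction.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:main}]
We write $\ell=\ell_n$. The ratio $\Lambda_n(k)/k$ is non-increasing in $k$, and it bounds every absolute score outside the $k$ largest. Consequently,
\begin{equation}\label{e:Lambda}
1=\sum_is_{n,i}^2\le\Lambda_n(k)^2\bigl(1+n/k^2\bigr),\qquad k\ge1.
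\end{equation}

\smallskip\emph{(a) implies (b).} Suppose that $\Delta_n\le\e^{-\ell}$ and that $\Lambda_n(\ell)$ is bounded away from zero along a subsequence. We work along this subsequence and construct orderings with no normal limit.

By \eqref{e:noether}, $\ell\to\infty$. Put $k_0=\min(\ell,\lceil\sqrt n\rceil)$. By \eqref{e:Lambda}, $\Lambda_n(k_0)$ is bounded away from zero as well. So there is a fixed $\alpha>0$ with $\Lambda_n(\lfloor k_0/2\rfloor)\ge2\alpha$ for large $n$. Using \eqref{e:noether} again, we can select $k\le k_0/2$ scores of a common sign whose absolute values have sum $\alpha_n\to\alpha$. Call them $x_1,\dots,x_k$ and give them to the last $k$ patients. Their contribution $Y_n=\sum_{r\le k}x_rt_r$ satisfies $\abs{Y_n}\le\alpha_n$.

For $f(d)=\mathbf 1\{d\ge k\}$, the function $\nabla f$ equals $1/2$ at $k-1$ and $k$ and vanishes elsewhere. At these two points $c_k\ge2^{-k}$. Proposition \ref{p:stability}(ii) therefore gives
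\begin{equation*}
\Prob(D_k=k)\ge\Prob(S_{n-k}\ge k)-2^{k-1}\e^{-\ell}\ge1-\Phi(1/2)-o(1).
\end{equation*}
The same bound holds for $\Prob(D_k=-k)$. On each of these events the last $k$ assignments coincide. Thus, for large $n$, each of the values $\pm\alpha_n$ is taken by $Y_n$ with probability at least $1/4$. Along a further subsequence $Y_n\tendsd Y$, where $Y$ is bounded and not constant.

The other scores $x_{k+1},\dots,x_n$ have mean $\bar x=O(1/n)$. Their centered sum of squares tends to $1$, because $\sum_{r\le k}x_r^2\le\alpha_n\max_i\abs{s_{n,i}}\to0$. Distribute them among the first $n-k$ patients by a uniform random permutation $\Pi$, independent of $t=(t_r)$. The statistic becomes
\begin{equation*}
L=Y_n+\bar xD_k+W,\qquad W=\sum_{r>k}(x_{\Pi(r)}-\bar x)t_r,\qquad\abs{\bar xD_k}=O(k/n).
\end{equation*}
To pass to a deterministic ordering we use two independent copies, in the manner of \cite{Ho52}. Let $t'$ be a copy of $t$ independent of $(t,\Pi)$, and define $L'$ and $W'$ from $t'$ and the same $\Pi$. The variables $t_rt_r'-\mu_r\mu_r'$ are martingale differences with variances at most $1$, so
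\begin{equation*}
\Mean\Bigl|\sum_{r>k}t_rt_r'\Bigr|\le\sqrt n+B_n=O(\sqrt n).
\end{equation*}
Also $\abs{\sum_{r>k}t_r}\le k$. Hence the empirical variances of $(t_r)_{r>k}$ and $(t_r-t_r')_{r>k}$ tend in probability to $1$ and $2$. By theorem \ref{t:perm}, for each real $u$,
\begin{equation*}
\Mean(\e^{\ii uW}\mid t)\tendsp\e^{-u^2/2},\qquad\Mean(\e^{\ii u(W-W')}\mid t,t')\tendsp\e^{-u^2}.
\end{equation*}
Put $\phi_\Pi(u)=\Mean(\e^{\ii uL}\mid\Pi)$ and $\phi(u)=\e^{-u^2/2}\Mean\e^{\ii uY}$. It follows that
\begin{equation*}
\Mean\phi_\Pi(u)\to\phi(u),\qquad\Mean\abs{\phi_\Pi(u)}^2=\Mean\e^{\ii u(L-L')}\to\abs{\phi(u)}^2.
\end{equation*}
By dominated convergence, $\Mean\int\abs{\phi_\Pi(u)-\phi(u)}^2\e^{-u^2}du\to0$. For each $n$ choose a value of $\Pi$ at which the integral does not exceed its mean, and let $\sigma_n$ be the resulting ordering. By the continuity theorem, $L_n^{\sigma_n}\tendsd Z+Y$, where $Z\sim N(0;1)$ is independent of $Y$.

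If the rules normalized the scores, then $Z+Y$ would be normal by convergence of types. By Cram\'er's decomposition theorem, $Y$ would then be normal or constant. It is neither, so (a) fails.

\smallskip\emph{(b) implies (a).} Use the stated rules, with $m=m_n$. Their excess is at most $\e^{-\ell}$ by proposition \ref{p:family}. By (b) and \eqref{e:Lambda}, $\ell=o(\sqrt n)$. Hence
\begin{equation}\label{e:m}
m/\ell\to\infty,\qquad m^2/n\to\infty,\qquad m/n\to0,\qquad\ell^{1/3}\le\sqrt n\,m^{-2/3}\le2\ell^{1/3}
\end{equation}
for large $n$. Fix any sequence of orderings and use the notation of \eqref{e:norming}.

\emph{Step 1: the modified scores.} Since $e_r=(1-\kappa_r)e_{r-1}+\kappa_rx_r$ and $\kappa_r\le1/\ell$, we have both $\abs{e_r}\le\max_i\abs{x_i}$ and $\abs{e_r}\le\Lambda_n(r)/\ell$. Therefore $\max_r\abs{b_r}\to0$ and, for each fixed integer $R$,
\begin{equation}\label{e:tail}
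\sum_{r\le R\ell}\abs{b_r}\le(1+R)\Lambda_n(R\ell)\le R(1+R)\Lambda_n(\ell)\to0.
\end{equation}
Next, $x_r-e_n=b_r-\sum_{i\ge r}\kappa_ib_i$ and $\kappa_i\le1/i$. The second inequality in \eqref{e:hardy}, applied to $(\abs{b_i})$, yields
\begin{equation}\label{e:vlower}
1\le\Bigl(\sum_r(x_r-e_n)^2\Bigr)^{1/2}\le3v_n.
\end{equation}
Finally, $b_r(t_r+\kappa_rD_r)=x_rt_r+e_rD_r-e_{r-1}D_{r-1}$. Summing over $r$ and using $D_n=D_0=0$, we obtain
\begin{equation}\label{e:repr}
L_n^{\sigma_n}=\sum_rb_r\xi_r+\sum_rb_r\rho_r,\qquad\rho_r=\mu_r+\kappa_rD_r.
\end{equation}
The two terms of $\rho_r$ have opposite signs and absolute values at most $1$, so $\abs{\rho_r}\le1$.

\emph{Step 2: the rule is linear until near the end.} Fix $\epsilon\in(0;1/4)$. We show that, for some integer $R$, the event
\begin{equation*}
E_n=\{\rho_r=0\text{ and }\abs{\mu_r}\le\epsilon\text{ for all }r>R\ell\}
\end{equation*}
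satisfies $\liminf\Prob(E_n)\ge1-4\epsilon$.

The first $n-m$ assignments can be coupled with the steps of $S$ so that they agree, and none is forced, unless $\max_{j\le n}\abs{S_j}>m$. The latter event has probability at most $n/m^2\to0$. So with probability tending to one $\mu_r=\rho_r=0$ for all $r>m$, and $D_m/\sqrt n\tendsd N(0;1)$.

For $k=R\ell\le r\le m$ put
\begin{equation*}
p_r=\prod_{i=r+1}^m(1-\kappa_i),\qquad M_r=\sum_{i=r+1}^m\frac{\xi_i}{p_{i-1}},\qquad V_r=p_r(D_m+M_r).
\end{equation*}
Then $V_m=D_m$ and $V_{r-1}=(1-\kappa_r)V_r+\xi_r$. The inequalities $(1-1/i)^{2/3}\le1-2/(3i)\le(1+1/i)^{-2/3}$ give
\begin{equation*}
(r/m)^{2/3}\le p_r\le2(r/m)^{2/3}.
\end{equation*}
Hence $\Mean M_k^2\le\sum_{i\ge k}(m/i)^{4/3}\le4m^{4/3}k^{-1/3}\le4nR^{-1/3}$. If $R$ is large, Doob's inequality shows that $\max_r\abs{M_r}\le\epsilon\sqrt n$ with probability at least $1-\epsilon$. Moreover, $2\epsilon\le\abs{D_m}/\sqrt n\le1/\epsilon$ with limiting probability at least $1-3\epsilon$. When both events occur, \eqref{e:m} gives, with $z=r/\ell\ge R$,
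\begin{equation*}
\epsilon\ell z^{2/3}\le\abs{V_r}\le8\epsilon^{-1}\ell z^{2/3}.
\end{equation*}
On the other hand, $g(r)^2\le\ell^2z(A+4+2\ln z)$. So if $R$ is large in terms of $\epsilon$ and $A$, then
\begin{equation*}
g(r)\le\abs{V_r}\le\epsilon r\qquad\text{for all }k\le r\le m.
\end{equation*}
If $k<r\le m$ and $D_r=V_r$, then \eqref{e:rule} now gives $\mu_r=-\kappa_rD_r$. Thus $\rho_r=0$, $\abs{\mu_r}\le\epsilon$ and $D_{r-1}=V_{r-1}$. Downward induction from $r=m$ proves the assertion about $E_n$.

\emph{Step 3: the limit.} The martingale differences $X_r=b_r\xi_r/v_n$ are bounded in absolute value by $6\max_r\abs{b_r}\to0$, by \eqref{e:vlower}. Since $\abs{\xi_r^2-1}\le3\abs{\mu_r}$, on $E_n$ we have
\begin{equation*}
\Bigl|\sum_rX_r^2-1\Bigr|\le3\epsilon+27\sum_{r\le R\ell}b_r^2,\qquad
\Bigl|\frac1{v_n}\sum_rb_r\rho_r\Bigr|\le3\sum_{r\le R\ell}\abs{b_r}.
\end{equation*}
By \eqref{e:tail}, and since $\epsilon$ is arbitrary, both left-hand sides tend to zero in probability. Theorem \ref{t:McLeish} and \eqref{e:repr} give $L_n^{\sigma_n}/v_n\tendsd N(0;1)$.
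\end{proof}

\begin{proof}[Proof of corollaries \ref{c:universal} and \ref{c:scores}]
For a constant $\ell$ with $\e^{-\ell}\le\delta$, condition (b) is equivalent to \eqref{e:noether}. This proves the first part of corollary \ref{c:universal}. If $\Delta_n\to0$ along a subsequence, choose on it integers $\ell_n\to\infty$ with $\ell_n\le n/2$ and $\Delta_n\le\e^{-\ell_n}$. Take $\ell_n$ scores equal to $(2\ell_n)^{-1/2}$, as many equal to $-(2\ell_n)^{-1/2}$, and the rest equal to zero. For other $n$ take median scores. Then \eqref{e:noether} holds, but (b) fails along the subsequence, so this array is not normalized.

For corollary \ref{c:scores}, recall that (b) implies $\ell_n=o(\sqrt n)$. It therefore suffices to check the third column of table \ref{tbl:scores}. In each case $\sum_i(a_{n,i}-\bar a_n)^2\asymp n$. The $\lfloor\sqrt n\rfloor$ largest values of $\abs{a_{n,i}-\bar a_n}$ are uniformly of order $1$, $1$, $\sqrt{\ln n}$ and $\ln n$ respectively. In both statements the Wilcoxon scores are first divided by $n$, which does not change $s_{n,i}$.
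\end{proof}

\begin{proof}[Proof of theorem \ref{t:accidental}]
Drop the index $n$ from $\delta_n$, $\ell_n$ and $J_n$, and put
\begin{equation*}
r_-=\max(\delta^2,\ell),\qquad r_+=n/\ell,\qquad K=r_+/r_-,\qquad H(r)=\ln(r/\delta^2).
\end{equation*}
The assumptions give $K\to\infty$. One checks directly that $2(\ell-1)\le H(r_-)\le3\ell$ and
\begin{equation}\label{e:J}
J=\frac14\int_{r_-}^{r_+}\frac{H(r)}r\,dr=\frac18\bigl(2H(r_-)+\ln K\bigr)\ln K.
\end{equation}
In particular, $\ell+\ln K=o(J)$. Since $r_-\ge\ell\ge1$, we also have
\begin{equation}\label{e:H}
\frac{H(r)}r\le\frac{3+\ln z}z\quad\text{for }z=\frac r{r_-}\ge1.
\end{equation}

\smallskip\emph{Lower bound.} Consider balanced rules with $\Delta_n\le\delta$. We may assume that $\lambda_n\le J$. Fix $\epsilon\in(0;1/2)$, put $q=\lfloor r_+K^{-\epsilon}\rfloor$, and let $I$ be the set of integers in $[r_-K^\epsilon;q]$. Let $\zeta=\sgn D_q$ and $y_r=\Mean\zeta D_r$. We claim that, uniformly in $r\in I$,
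\begin{equation}\label{e:profile}
y_r\ge(1-o(1))h,\qquad\text{where }h=(1-\epsilon)\sqrt{rH(r)}.
\end{equation}
All estimates in the proof of this claim are uniform in $r\in I$ and hold for large $n$.

We have $H(r)\ge\epsilon H(r_+)\ge\epsilon\ln K$, so $h/\sqrt r\to\infty$. By \eqref{e:H}, $h/r\to0$. Hence \eqref{e:moderate} gives
\begin{equation*}
c_r(d)\ge\e^{-(1-\epsilon)H(r)/2}\quad\text{for }\abs d\le h+1.
\end{equation*}
Let $f(d)=\max(-1,\min(1,d/h))$. Then $\abs{\nabla f}\le Mc_r$ with $M=h^{-1}\e^{(1-\epsilon)H(r)/2}$. Since $\delta\e^{H(r)/2}=\sqrt r\le h$,
\begin{equation*}
M\delta\le\e^{-\epsilon H(r)/2}\le K^{-\epsilon^2/2}.
\end{equation*}
The function $F=Q^{q-r}f$ is odd and non-decreasing, so $F(d)\sgn d=\abs{F(d)}$. Also $\bigl|\nabla\abs F\bigr|\le\abs{\nabla F}\le Mc_q$. Apply proposition \ref{p:stability}(ii) first to $f$ and then to $\abs F$:
\begin{equation*}
\Mean\zeta f(D_r)\ge\Mean\abs{F(D_q)}-M\delta\ge\Mean\abs{F(S_{n-q})}-2M\delta
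=\Mean\bigl(f(S_{n-r})\sgn S_{n-q}\bigr)-2M\delta.
\end{equation*}
The last integrand equals $1$ unless $\abs{S_{n-q}}\le h+\abs{S_{n-r}-S_{n-q}}$. The two random variables in this inequality are independent, and $\max_d\Prob(S_{n-q}=d)=O(n^{-1/2})$. So the inequality holds with probability $O((h+\sqrt q)/\sqrt n)$. Both $q$ and $h^2$ are at most $qH(r_+)\le nK^{-\epsilon}(3+\ln K)$. Altogether,
\begin{equation*}
\Mean\bigl(1-\zeta f(D_r)\bigr)\le p,\qquad\text{where }p=K^{-\epsilon^2/3}.
\end{equation*}
In particular, $\Prob(\zeta D_r<-h)\le p$. Now $\zeta D_r\ge h\zeta f(D_r)-\abs{D_r}\mathbf 1\{\zeta D_r<-h\}$, and $\Mean D_r^2\le\lambda_nr$ because $D_r=-\sum_{i\le r}t_i$. By the Cauchy--Schwarz inequality,
\begin{equation*}
y_r\ge h(1-p)-\sqrt{\lambda_nrp}.
\end{equation*}
Here $\lambda_n\le J\le\epsilon^{-1}H(r)\ln K$ and $p\ln K\to0$. This proves \eqref{e:profile}.

Put $z_r=y_r-y_{r-1}=-\Mean\zeta t_r$ for $r=1,\dots,n$. Then
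\begin{equation*}
\sum_rz_r^2=-\Mean\Bigl(\zeta\sum_rz_rt_r\Bigr)\le\Bigl(\lambda_n\sum_rz_r^2\Bigr)^{1/2},
\end{equation*}
so $\lambda_n\ge\sum_rz_r^2$. Since $y_0=0$, the first inequality in \eqref{e:hardy} and \eqref{e:profile} give
\begin{equation*}
\lambda_n\ge\frac14\sum_{r\in I}\frac{y_r^2}{r^2}\ge(1-o(1))\frac{(1-\epsilon)^2}4\sum_{r\in I}\frac{H(r)}r.
\end{equation*}
On $[r_-K^\epsilon;r_+K^{-\epsilon}]$ the function $H(r)/r$ is decreasing and uniformly $o(1)$. The last sum thus differs by $o(1)$ from the integral over this interval. As $H$ is linear in $\ln r$, that integral equals $4(1-2\epsilon)J$. Letting $\epsilon\downarrow0$, we get $\liminf\lambda_n^*(\delta)/J\ge1$.

\smallskip\emph{Upper bound.} Fix $\theta\in(1/2;1)$ and use the rule $\calR(\theta,n,\delta)$, which has $\Delta_n\le\delta$. Implied constants below depend only on $\theta$. By proposition \ref{p:family}(ii), and since $2\theta>1$,
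\begin{equation}\label{e:second}
\Mean D_r^2\le\bigl(g(r)+\sqrt{Ar}\bigr)^2\le2\theta g(r)^2+O(r)=4\theta^2r\ln^+(r/\delta^2)+O(r).
\end{equation}
Also $\Mean D_r^2\le n$, because $\mu_iD_i\le0$ for all $i$.

Let $r_0=\lfloor\delta^2/36\rfloor$ and let $x\in\mathbb R^n$ be a unit vector. Write
\begin{equation*}
\sum_rx_rt_r=\sum_{r\le r_0}x_rt_r+\sum_{r>r_0}x_r\xi_r+\sum_{r>r_0}x_r\mu_r.
\end{equation*}
If $r_0\ge1$, then, given $D_{r_0}$, the last $r_0$ assignments are in uniformly random order. The first sum therefore has conditional variance at most $2$ and squared conditional mean at most $D_{r_0}^2/r_0$. By \eqref{e:second} its second moment is $O(1)$. The second sum has second moment at most $1$. Hence
\begin{equation}\label{e:upper}
\sqrt{\lambda_n}\le O(1)+\Bigl(\sum_{r>r_0}\Mean\mu_r^2\Bigr)^{1/2}.
\end{equation}
By \eqref{e:H} there is a constant $R\ge4$ such that $g(r)\le r/2$ for $r\ge Rr_-$. We split the sum in \eqref{e:upper} into three ranges, using $\mu_r^2\le D_r^2/r^2\le1$.
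\begin{itemize}
\item The range $r_0<r\le Rr_-$ contributes at most $R\ell$ if $\delta<1$. If $\delta\ge1$, then by \eqref{e:second} it contributes $O\bigl(\sum_{\delta^2/36<r\le R\delta^2}1/r\bigr)=O(1)$.
\item The range $r>r_+$ contributes at most $\sum_{r>r_+}n/r^2=O(\ell)$.
\item For $Rr_-<r\le r_+$, proposition \ref{p:family}(ii) gives $\Prob(\abs{D_r}=r)\le4A/r$. Therefore
\begin{equation*}
\Mean\mu_r^2\le\frac{\theta^2\Mean D_r^2}{r^2}+\frac{4A}r\le\frac{4\theta^4H(r)+O(1)}r.
\end{equation*}
Since $H(r)/r$ decreases for $r\ge3r_-$, comparison with \eqref{e:J} shows that this range contributes at most $16\theta^4J+O(\ln K)$.
\end{itemize}
As $\ell+\ln K=o(J)$, we obtain $\limsup\lambda_n^*(\delta)/J\le16\theta^4$. Letting $\theta\downarrow1/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:classical}]
Random allocation satisfies the hypothesis by theorem \ref{t:perm}. For this rule $B_n=2^n\binom n{n/2}^{-1}-1\sim\sqrt{\pi n/2}$ \cite{BH57}, so $B_n/\beta_n\to\pi/2$.

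For the lower bound, pass to a subsequence along which $B_n/\beta_n$ tends to its lower limit, which we may assume finite. Then $\Mean\abs{D_r}\le\sqrt n+B_n=O(\sqrt n)$, uniformly in $r$. Since the hypothesis covers every sequence of orderings,
\begin{equation}\label{e:uniform}
\max_\sigma\bigl|\Mean\e^{\ii uL_n^\sigma}-\e^{-u^2/2}\bigr|\to0\quad\text{for each }u\in\mathbb R.
\end{equation}

\emph{Step 1: the law of the imbalance.} Fix $z\in(0;1)$ and put $r=\lceil zn\rceil$. Let $G(r)$ be the sum of the $r$ largest signed scores. The sequence $G$ is concave, vanishes at $0$ and $n$, and has maximum $\frac12\sum_i\abs{s_{n,i}}$. So $G(r)\ge\frac{\min(r,n-r)}{2n}\sum_i\abs{s_{n,i}}$. Put
\begin{equation*}
\gamma_n=G(r)\sqrt{\frac n{r(n-r)}},\qquad Z_n=D_r\sqrt{\frac n{r(n-r)}}.
\end{equation*}
By \eqref{e:spread}, $\gamma_n$ is bounded away from zero. The sequence $(Z_n)$ is tight.

Give the $r$ largest scores to the last $r$ patients and the other scores to the rest. Shuffle each of the two groups uniformly, independently of the other group and of the assignments. The mean scores in the groups are $G(r)/r$ and $-G(r)/(n-r)$, and the sums of the assignments are $-D_r$ and $D_r$. So the statistic equals
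\begin{equation*}
-\gamma_nZ_n+W_1+W_2,
\end{equation*}
where $W_1$ and $W_2$ are formed from the scores centered within their groups. The two within-group sums of squares add up to $1-\gamma_n^2$.

Take any subsequence along which these sums of squares converge, $\gamma_n\to\gamma>0$ and $Z_n\tendsd Z$. Given the assignments, $W_1$ and $W_2$ are independent. The empirical variance of the assignments in each group tends to $1$ in probability. Theorem \ref{t:perm} and \eqref{e:uniform} therefore give
\begin{equation*}
\e^{-u^2/2}=\e^{-(1-\gamma^2)u^2/2}\,\Mean\e^{-\ii u\gamma Z},\qquad u\in\mathbb R.
\end{equation*}
Thus $Z\sim N(0;1)$ for every such subsequence, and
\begin{equation}\label{e:bridge}
D_{\lceil zn\rceil}/\sqrt n\tendsd N(0;z(1-z)).
\end{equation}

\emph{Step 2: the selection bias.} Fix $\eta>0$ and let $\varphi$ be the density of $N(0;\eta)$. Let $F$ satisfy $F''=2\varphi$ and $F'(0)=0$, so that $\abs{F'}\le1$. For $f(d)=F(d/\sqrt n)$ we have, uniformly in $d$,
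\begin{equation*}
\abs{\nabla f(d)}\le n^{-1/2},\qquad Qf(d)-f(d)=n^{-1}\varphi(d/\sqrt n)+O(n^{-2}).
\end{equation*}
Take expectations in \eqref{e:step} and sum over $i$. Since $f(D_0)=f(D_n)$,
\begin{equation*}
\frac{B_n}{\sqrt n}\ge\frac1n\sum_{r=1}^n\Mean\varphi(D_r/\sqrt n)-O(1/n)
=\int_0^1\Mean\varphi\bigl(D_{\lceil zn\rceil}/\sqrt n\bigr)\,dz-O(1/n).
\end{equation*}
By \eqref{e:bridge} and bounded convergence,
\begin{equation*}
\liminf_{n\to\infty}\frac{B_n}{\sqrt n}\ge\int_0^1\frac{dz}{\sqrt{2\pi(\eta+z(1-z))}}.
\end{equation*}
As $\eta\downarrow0$, the right-hand side increases to $\sqrt{\pi/2}$. Since $\beta_n\sim\sqrt{2n/\pi}$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH57} D. Blackwell and J. L. Hodges, Jr., Design for the control of selection bias, \emph{Ann. Math. Statist.} 28 (1957), 449--460.

\bibitem{DZ98} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

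\bibitem{Ef71} B. Efron, Forcing a sequential experiment to be balanced, \emph{Biometrika} 58 (1971), 403--417.

\bibitem{Ha61} J. H\'ajek, Some extensions of the Wald--Wolfowitz--Noether theorem, \emph{Ann. Math. Statist.} 32 (1961), 506--523.

\bibitem{HLP52} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{Ho51} W. Hoeffding, A combinatorial central limit theorem, \emph{Ann. Math. Statist.} 22 (1951), 558--566.

\bibitem{Ho52} W. Hoeffding, The large-sample power of tests based on permutations of observations, \emph{Ann. Math. Statist.} 23 (1952), 169--192.

\bibitem{Ku19} O. Kuznetsova, Big stick design within arbitrary boundaries minimizes the selection bias in an open-label trial, \emph{JSM Proceedings}, Biopharmaceutical Section, 2019.

\bibitem{McL74} D. L. McLeish, Dependent central limit theorems and invariance principles, \emph{Ann. Probab.} 2 (1974), 620--628.

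\bibitem{RR03} W. F. Rosenberger and A. L. Rukhin, Bias properties and nonparametric inference for truncated binomial randomization, \emph{J. Nonparametr. Stat.} 15 (2003), 455--465.

\bibitem{Sk17} V. Skorniakov, On asymptotic normality of certain linear rank statistics, arXiv preprint, September 2017.

\bibitem{SmW83} R. T. Smythe and L. J. Wei, Significance tests with restricted randomization design, \emph{Biometrika} 70 (1983), 496--500.

\bibitem{SW83} J. F. Soares and C. F. J. Wu, Some restricted randomization rules in sequential designs, \emph{Comm. Statist. Theory Methods} 12 (1983), 2017--2034.

\bibitem{SW85} J. F. Soares and C. F. J. Wu, Optimality of random allocation design for the control of accidental bias in sequential experiments, \emph{J. Statist. Plann. Inference} 11 (1985), 81--87.

\bibitem{St69} S. M. Stigler, The use of random allocation for the control of selection bias, \emph{Biometrika} 56 (1969), 553--560.

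\bibitem{TT26} Y. Tomo and S. Tamano, The cost of interim balance in accidental bias, arXiv:2612.43645.

\bibitem{We78} L. J. Wei, On the random allocation design for the control of selection bias in sequential experiments, \emph{Biometrika} 65 (1978), 79--84.

\bibitem{ZR05} Y. Zhang and W. F. Rosenberger, On linear rank tests for truncated binomial randomization, \emph{Statist. Probab. Lett.} 72 (2005), 83--92.

\end{thebibliography}

\end{document}
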